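# SIZE-FREE, ALL-TIME ODE APPROXIMATION OF A NETWORK OF LEARNING AUTOMATA ATTRACTED TO A LOCAL MAXIMUM WITH POSITIVE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of linear reward-inaction automata with a common binary reward and learning parameter $b$ is compared with its ODE. Suppose the ODE solution tends to a local maximum, possibly non-isolated, at which every unused action has a positive Kuhn–Tucker multiplier. It is proved that the joint law of all the chosen actions then stays within $O(b)$, in total variation, of the law given by the ODE. This holds at every step, and for the classifier finally learned. The constant depends only on a margin for the multipliers and on the time the ODE takes to approach the maximum. It does not depend on the number of automata or actions. On bounded time intervals no hypothesis on the limit is needed. The order $b$ is optimal, and the all-time bound can fail when a multiplier vanishes.

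## 1. Introduction

A pattern classifier can be trained by assigning a learning automaton (LA) to each parameter and telling all the automata only whether each answer was right [11]. Thathachar and Phansalkar [15] built a three layer network in this way. Its first layer automata choose the weights of hyperplanes, its second layer automata choose the inputs of AND units, and a fixed OR unit gives the class. Their main theorem says that, for a fixed network, the action probabilities converge weakly to the solution of an ODE as $b\to0$; see also [9,16]. Such a theorem concerns bounded time intervals. It does not say which classifier is finally learned, nor how small $b$ must be in a large network. Both questions are treated here.

There are $n$ automata, and the $i$th has a finite action set $A_i$. These sets are regarded as disjoint. A *profile* $a\in\prod_iA_i$ fixes a classifier. Patterns arrive independently, the reward $r$ is 1 for a correct answer and 0 otherwise, and

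$$F(a)=\Pr\{r=1\mid a\}.\tag{1.1}$$

Below, $F$ is any function with values in $[0,1]$ that is not identically zero, so the network of [15] is included. A *state* $p=(p_1,\dots,p_n)$ consists of probability vectors on the $A_i$ and is identified with their product. For a function $K$ of the profile, put

$$K(p)=\sum_aK(a)\prod_ip_i(a_i),\qquad f(p)=F(p).\tag{1.2}$$

The learning problem is to maximize $f$.

Quantitative ODE approximations are well developed in fixed dimension. Norman [13] obtained mean errors of order $b$ and fluctuations of order $\sqrt b$ for slow learning models. Benaïm and Weibull [3] gave exponential deviation bounds for population games. Gast [7] and Allmeier and Gast [1] obtained first order bias estimates, including long-run estimates at a stable equilibrium. Börgers and Sarin [4] proved the ODE limit for the present updating rule in games, and stressed that the long-run behaviour of the two systems can differ. In high dimension, Ben Arous, Gheissari and Jagannath [2] follow finitely many statistics of stochastic gradient descent, with the step size tied to the dimension. Livnat et al. [10] use Fourier analysis of product distributions for a related evolutionary process, with selection weaker than $1/n$.

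Two obstacles arise here. The noise in one step grows with $n$. Also, the maxima need not be isolated: already in the example of [15], one automaton is indifferent between its actions at the optimum. The state then wanders among maxima, so it cannot stay near the ODE solution for all time. The main result, Theorem 2.1, shows that the *law of the chosen classifier* nevertheless does so, uniformly in the size of the network, when the solution is attracted to a local maximum with positive multipliers. We know of no earlier estimate of this kind.

Section 2 contains the algorithm, the theorems and their proofs. Section 3 gives examples, and Section 4 concludes.

## 2. ALGORITHM AND ANALYSIS

At step $k$ the profile $a(k)$ is drawn from $p(k)$, and each LA makes the $L_{RI}$ update

$$p_i(k+1)=p_i(k)+b\,r(k)\big(\mathbf 1_{a_i(k)}-p_i(k)\big),\qquad 0<b<1,\tag{2.1}$$

where $\mathbf 1_x$ is the point mass at $x$. The initial probabilities are taken positive, since an action of probability zero can be deleted. For $x\in A_i$ write $p(x)=p_i(x)$ and

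$$\theta_x(p)=F(p_{-i},x),\qquad g(x;p)=\theta_x(p)-f(p).$$

The ODE of [15] is

$$\dot\alpha(x)=\alpha(x)\,g(x;\alpha),\qquad\alpha(0)=p(0).\tag{2.2}$$

Its flow is denoted by $\varphi_t$. Since $|g|\le1$, a probability changes by at most a factor $e^t$ in time $t$.

Every run of (2.1) ends at one classifier (cf. [13]). Indeed, rewards recur, because $f(p(k))>0$ and the state changes only on a reward. After $j$ successive rewards to a profile $a$, we have $p(a)\ge b^n$ and $1-p(a)\le n(1-b)^j$. The next reward goes to $a$ with probability $F(a)p(a)/f(p)$. The product of these probabilities over $j$ is bounded away from zero, so almost surely only one profile is rewarded from some time on. It is denoted by $a(\infty)$, and $p(k)$ converges to it.

Given a product set $B=\prod_iB_i$, call an action *outside* if it belongs to no $B_i$. Put

$$m(p)=\sum_{x\text{ outside}}p(x),\qquad \ell(p)=1-p(B).$$

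Then $\ell\le m$, and $m\le2\ell$ whenever $\ell\le1/2$. The solution $\alpha$ is *trapped at time $T$ with margin $\gamma\in(0,1]$* if, for some $B$ and some number $F^*$,

$$F=F^*\text{ on }B,\qquad\theta_x(\alpha(T))\le F^*-\gamma\ \text{ for all outside }x,\qquad m(\alpha(T))\le\mu:=10^{-4}\gamma^2.\tag{2.3}$$

**Theorem 2.1:** If $\alpha$ is trapped at time $T$ with margin $\gamma$, then $\alpha(\infty)=\lim_{t\to\infty}\alpha(t)$ exists and, for all $b\in(0,1)$,

$$\sup_{0\le k\le\infty}\big\|\mathrm{Law}(a(k))-\alpha(kb)\big\|_{TV}\le\Lambda b.\tag{2.4}$$

The constant $\Lambda$ depends only on $\gamma$ and $T$.

**Comment:** Condition (2.3) holds for some $\gamma$ and $T$ whenever $\alpha(t)$ tends to a local maximum $\pi$ at which the Kuhn–Tucker multipliers $f(\pi)-\theta_x(\pi)$ of the unused actions are positive. To see this, let $B$ be the support of $\pi$. If $a$ has law $\pi$, then $f(\pi+s(a-\pi))$ has mean $f(\pi)$, and for small $s>0$ it is at most $f(\pi)$. It therefore equals $f(\pi)$ for every $a\in B$ and all small $s$. Being a polynomial in $s$, it does so at $s=1$. Thus $F$ is constant on $B$, and the rest of (2.3) follows by continuity.

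**Theorem 2.2:** There is an absolute constant $C$ such that the following hold for every network, initial state, $b\in(0,1)$ and $T\ge0$, with $\Lambda=Ce^{CT}$. If $kb\le T$, then

$$\|\mathrm{Law}(a(k))-\alpha(kb)\|_{TV}\le\Lambda b,\tag{2.5a}$$

and for every function $G$ of the profile with values in $[0,1]$ and every $\varepsilon>0$,

$$\Pr\{|G(p(k))-G(\alpha(kb))|\ge\varepsilon\}\le2e^{-\varepsilon^2/(\Lambda b)}.\tag{2.5b}$$

Moreover, $E\,F(a(k))\ge f(\alpha(T))-\Lambda b$ for all $T/b\le k\le\infty$.

**Comment:** Taking $G$ to be the indicator of an action, and summing (2.5b) over actions and steps, recovers the weak convergence theorem of [15].

The proofs telescope along the flow, a standard device (see [7]). The main work is a one-step estimate that is free of $n$ and that, near a trap, is summable over time.

### Notation

Under a state $p$, a function $K$ has the orthogonal Hoeffding decomposition $K=\sum_SK_S$ [8]. Here $K_S$ depends only on the $a_i$ with $i\in S$, and has mean zero in each of them. Put $PK=\sum_{|S|\le1}K_S$. The $L^s(p)$ norm is written $\|K\|_{s,p}$. For additive functions $u=\sum_i u_i(a_i)$ and $v=\sum_i v_i(a_i)$, put

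$$\langle u,v\rangle_p=\sum_i\mathrm{Cov}_{p_i}(u_i,v_i),\qquad|u|_p^2=\langle u,u\rangle_p.$$

For a smooth function $U$ of the state, $\nabla U(p)$ is the additive function, with components centred under $p$, whose value at a state $p'$ is the derivative of $U$ at $p$ in the direction $p'-p$. Thus $\nabla K(p)=\sum_iK_{\{i\}}$, and $\nabla F(p)$ has components $g(\cdot\,;p)$.

We use the following case of a known projection bound [5]:

$$\|K-PK\|_{4,p}\le4\|K\|_{4,p}.\tag{2.6}$$

For completeness, $\sum_i\|K_{\{i\}}\|_2^2\le\|K\|_2^2$ and $\max_i\|K_{\{i\}}\|_\infty\le2\|K\|_\infty$. Riesz–Thorin interpolation gives $\sum_i\|K_{\{i\}}\|_4^4\le4\|K\|_4^4$. Independence then gives $\|\nabla K\|_4^4\le7\|K\|_4^4$, and (2.6) follows.

For $v$ with centred components, define

$$(H_Kv)_i(x)=\sum_{j\ne i}\big(E_p[Kv_j\mid a_i=x]-E_p[Kv_j]\big).$$

For $u$ with centred components, $\langle u,H_Kv\rangle_p=E_p[K\sum_{i\ne j}u_iv_j]$. Hence, for every constant $c$,

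$$|\langle u,H_Kv\rangle_p|\le\sqrt2\,\|K-c\|_{2,p}\,|u|_p\,|v|_p.\tag{2.7}$$

A *test* is a function of the profile with values in $[0,1]$. Both $\theta_x$ and $\ell$ are of the form (1.2) for a test. The letter $C$ denotes absolute constants, and $\delta=\gamma/100$.

### Preliminary estimates

The first lemma is the martingale John–Nirenberg inequality [6].

**Lemma 2.1:** Let $X_0=0,X_1,\dots,X_n$ be a martingale with jumps at most $L$ in absolute value. Suppose $E[(X_n-X_i)^2\mid\mathcal F_i]\le L^2$ for all $i$. Then $E\exp(|X_n|/3L)\le C$.

**Proof:** When $|X_i|$ first exceeds $3Lj$, it is at most $3Lj+L$. To exceed $3L(j+1)$ the martingale must then move by more than $2L$. By Kolmogorov's inequality this has conditional probability at most $1/4$. So $\Pr\{|X_n|>3Lj\}\le4^{-j}$. ∎

Suppose $F=F^*$ on $B$. Then $|f-F^*|\le\ell$, and $|g(x)|\le2\ell$ for every action that is not outside. Call a state $z$ *settled* if $m(z)\le20\mu$ and $\theta_x(z)\le F^*-0.9\gamma$ for every outside action in its support.

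**Lemma 2.2:** Let $F=F^*$ on $B$, and let $G$ be a test.

(a) At any state $p$, the derivative of $G$ along (2.2) is at most $2m(p)$ in absolute value. Its expected change in one step of (2.1) is at most $2b\,m(p)$ in absolute value.

(b) Along the flow from a settled state $z$, every outside action in the support has $g\le-\gamma/2$, and $m(\varphi_sz)\le m(z)e^{-\gamma s/2}$. The total variation of $s\mapsto G(\varphi_sz)$ is at most $4m(z)/\gamma<\delta$. In particular, $\varphi_sz$ converges.

**Proof:** Let $a$ have law $p$ and put $q=p+b(a-p)$. Then

$$G(q)=\sum_Sb^{|S|}G_S(a).\tag{2.8}$$

The two quantities in (a) equal $E[(F-F^*)\Phi]$, with $\Phi=\nabla G(p)$ and $\Phi=G(q)-G(p)$ respectively. Each is bounded by the sum, over outside actions $x\in A_i$, of $p(x)E[\,|\Phi|\mid a_i=x]$. In the first case automaton $i$ contributes at most 1 to $\Phi$, and the rest has $L^2$ norm at most $1/2$. In the second case the corresponding bounds are $b$ and $b/2$. This proves (a).

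As long as $g\le-\gamma/2$ on the outside actions, $m$ decays as stated, and (a) gives the bound on total variation. Applying that bound to $\theta_x$ gives $g(x)\le-0.9\gamma+\delta+20\mu<-\gamma/2$. The condition therefore persists for all time. ∎

Fix a test $G$ and put $U_t=G\circ\varphi_t$. In the next two lemmas $p$ is a given state and $\alpha(s)=\varphi_s(p)$. Two regimes are treated together.

*Regime I.* The state $p$ is arbitrary and $t\le T$. Put $d=\infty$, $\sigma(s)=1$, $\omega=1$ and $F^*=1/2$. The letter $\Lambda$ denotes quantities of the form $Ce^{CT}$.

*Regime II.* The state $\varphi_d(p)$ is settled for some $d\le T+1$, and $t\le t_*:=T+2+(4/\gamma)\log(1/b)$. Put

$$\sigma(s)=\begin{cases}1,&s<d,\\ \big(m(\alpha(s))+\sqrt b\big)^{1/8},&s\ge d,\end{cases}\qquad\omega=\begin{cases}1,&d>0,\\ m(p)^{1/8}+b^{1/20},&d=0.\end{cases}$$

The letter $\Lambda$ denotes constants depending only on $\gamma$ and $T$. A quantity is *negligible* if it is $O(b^M)$ for every $M$, with a constant depending only on $\gamma,T,M$. Note that $e^{Ct_*}$ is bounded by $\Lambda$ times a fixed power of $1/b$.

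The value of $\Lambda$ may increase from line to line. The theorems are trivial when $b$ is not small, so we assume $b\le1/\Lambda$ wherever needed. By Lemma 2.2, in both regimes,

$$\sup\sigma+\int_0^t\sigma\le\Lambda\omega,\qquad e^{C\int_0^t\sigma}\le\Lambda,\qquad g(x;\alpha(s))\le2\sigma(s),\qquad\|F-F^*\|_{8,\alpha(s)}\le\sigma(s).\tag{2.9}$$

In particular, $\rho(s,x):=\alpha(s,x)/p(x)\le\Lambda$ for $s\le t$.

**Lemma 2.3:** Let $V_s=\nabla U_{t-s}(\alpha(s))$, with components $v_i$. Then

$$\dot V_s=-P[(F-f)V_s],\tag{2.10}$$

where $P$ and $f$ are taken at $\alpha(s)$. In both regimes, $|V_s|_{\alpha(s)}$, $\max_i\|v_i\|_\infty$ and $\|V_s\|_{8,\alpha(s)}$ are at most $\Lambda$. Also, for all states $p,p'$ and all $t\ge0$,

$$|U_t(p)-U_t(p')|\le Ce^{Ct}\sum_i\|p_i-p_i'\|_{TV}.\tag{2.11}$$

**Proof:** The derivative of a fixed additive function $V$ along (2.2) at a state $p'$ is $\mathrm{Cov}_{p'}(F,V)$. If $V(\alpha)=0$, the gradient of this expression at $\alpha$ is $\nabla[(F-f)V](\alpha)$. Thus (2.10) is the adjoint of the variational equation, its constant term being fixed by $V_s(\alpha(s))=0$. In components it reads

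$$\dot v_i=-gv_i-(H_Fv)_i.$$

By (2.7) and (2.9),

$$-\frac d{ds}|V_s|^2_{\alpha(s)}=\sum_iE_{\alpha_i}[gv_i^2]+2\langle V_s,H_FV_s\rangle_{\alpha(s)}\le C\sigma|V_s|_{\alpha(s)}^2.$$

Since $|V_t|\le1/2$, we get $|V_s|\le\Lambda$.

Next, $|v_i|\le1$ at time $t$, and $|(H_Fv)_i(x)|\le2|V_s|$ always. If $s\ge d$ and $x$ is not outside, the latter bound improves to $2\sigma|V_s|$, because $F\ne F^*$ then requires another automaton to choose an outside action. If $s\ge d$ and $x$ is outside, then $g(x)\le-\gamma/2$. Integrating backwards from $t$ gives $|v_i(x)|\le\Lambda$ in every case.

Rosenthal's inequality [14] for sums of independent centred variables gives $\|V_s\|_8\le C(|V_s|+\max_i\|v_i\|_\infty)\le\Lambda$. Finally, (2.11) follows by integrating the Regime I bound on the components of $\nabla U_t$ along the segment from $p$ to $p'$. ∎

### The one-step estimate

Let $a$ have law $p$ and let $I$ be a set of automata. Put $q_i=p_i+b(\mathbf 1_{a_i}-p_i)$ for $i\in I$, and $q_i=p_i$ otherwise. Define

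$$\Delta=U_t(q)-U_t(p),\qquad\mathrm{Err}_t(p)=E[U_t(p(k+1))\mid p(k)=p]-U_{t+b}(p).$$

**Lemma 2.4:** (a) In Regime I, $E\exp(|\Delta|/\Lambda b)\le C$.

(b) In both regimes, $|\mathrm{Err}_t(p)|\le\Lambda b^2\omega$.

**Proof:** Put $y(s)=\varphi_s(q)$. We compare $y$ with a path whose coordinates are independent.

*Step 1: the independent path.* Put $\epsilon_i=b\rho(s,a_i)$ for $i\in I$, and $\epsilon_i=0$ otherwise. Then $\epsilon_i\le\Lambda b\le1/2$. Define

$$\beta_i(s)=(1-\epsilon_i)\alpha_i(s)+\epsilon_i\mathbf 1_{a_i}.$$

The $\beta_i$ are independent, $E\beta_i=\alpha_i$, and $\beta(0)=q$. Decomposing $K$ under $\alpha=\alpha(s)$ gives

$$K(\beta)=\sum_SK_S(a)\prod_{i\in S}\epsilon_i.$$

The terms are orthogonal, and the one indexed by $S$ has second moment at most $(\Lambda b)^{2|S|}\|K_S\|_{2,\alpha}^2$. Consequently

$$E(K(\beta)-K(\alpha))^2\le\Lambda b^2\|K\|_{2,\alpha}^2,\tag{2.12a}$$

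$$PK=0\ \Longrightarrow\ EK(\beta)=0,\quad EK(\beta)^2\le\Lambda b^4\|K\|_{2,\alpha}^2,\quad E|\nabla K(\beta)|_\beta^2\le\Lambda b^2\|K\|_{2,\alpha}^2.\tag{2.12b}$$

For the last bound, the $i$th component of $\nabla K(\beta)$ is, up to a constant, $\sum_{S\ni i}K_S(\beta_{S\setminus i},\cdot)$. This is independent of $\beta_i$. The expectation is therefore at most $\sum_S|S|(\Lambda b)^{2|S|-2}\|K_S\|_{2,\alpha}^2$.

Applying (2.12a) to $K^2$ gives

$$\|K\|_{2,\beta}\le\|K\|_{4,\alpha}+Y_K,\qquad EY_K^2\le\Lambda b^2\|K\|_{4,\alpha}^2.\tag{2.12c}$$

If $K$ is a test, reveal the $a_i$ one at a time. The Doob martingale of $K(\beta)$ has jumps at most $\Lambda b$. Its conditional variances are at most $\Lambda b^2$, by (2.12a) applied in the unrevealed coordinates. Lemma 2.1 gives

$$\Pr\{|K(\beta)-K(\alpha)|>\sqrt b\}\le Ce^{-1/(\Lambda\sqrt b)}.\tag{2.12d}$$

*Step 2: the likelihood ratio.* Put $\eta_i=y_i/\beta_i-1$ and $h=|\eta|_\beta$. The density of $y$ with respect to $\beta$ is $\sum_S\eta_S$, where $\eta_S=\prod_{i\in S}\eta_i$. These terms are orthogonal under $\beta$, and $\sum_{|S|=j}\|\eta_S\|_{2,\beta}^2\le h^{2j}/j!$. For $h\le1$, the Cauchy–Schwarz inequality gives

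$$|K(y)-K(\beta)|\le2h\|K\|_{2,\beta},\tag{2.13a}$$

$$|K(y)-K(\beta)-\langle\nabla K(\beta),\eta\rangle_\beta|\le h^2\|K\|_{2,\beta},\tag{2.13b}$$

$$\langle\eta,\nabla F(y)-\nabla F(\beta)\rangle_\beta=E_\beta\Big[(F-F^*)\sum_{|S|\ge2}|S|\,\eta_S\Big]\le3h^2\|F-F^*\|_{2,\beta}.\tag{2.13c}$$

*Step 3: $h$ stays small.* Write $g=\nabla F(\alpha)$ and $\tilde g=\nabla F(y)$, so that $\dot y_i=y_i\tilde g_i$. Direct differentiation gives $\dot\beta_i=\beta_i\hat g_i$, where

$$\hat g_i=g_i-\epsilon_i\,g_i(a_i)\,\alpha_i/\beta_i.$$

Hence

$$\frac d{ds}h^2=2\langle\eta,\tilde g-\hat g\rangle_\beta+\sum_iE_{\beta_i}[\eta_i^2(2\tilde g_i-\hat g_i)].\tag{2.14}$$

Put $Z=|\nabla F(\beta)-\hat g|_\beta$. We have $|\hat g_i-g_i|\le2\epsilon_i$ and $\mathrm{Var}_{\beta_i}(\alpha_i/\beta_i)\le2\epsilon_i$. Thus

$$E|\hat g-g|_\beta^2\le2\sum_iE[\epsilon_i^3g_i(a_i)^2]\le\Lambda b^3\sigma^2.$$

Together with (2.12b) for $F-PF$, this gives $EZ^2\le\Lambda b^2\sigma^2$.

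Let $h_0=1$ in Regime I and $h_0=\delta/4$ in Regime II. We claim that, while $h\le h_0$,

$$\frac d{ds}h^2\le C\sigma h^2+2hZ+\Xi(s),\qquad\text{with }\Xi\ge0,\quad E\int_0^t\Xi\le\Lambda b^4.\tag{2.15}$$

For $s<d$ this follows from (2.13c) and (2.14), with $\Xi=0$.

For $s\ge d$, let $D$ be the event $|\ell(\beta)-\ell(\alpha)|>\sqrt b$. On $D$ we use the crude bound $Ch^2+2hZ$. Off $D$, we have $\ell(\beta)\le\sigma^8$ and $\|F-F^*\|_{2,\beta}\le\sigma^4$. The Cauchy–Schwarz inequality gives $\ell(y)\le2\sigma^4$. The actions in the last sum of (2.14) then fall into three classes.

- If $x$ is not outside, then $2\tilde g(x)-\hat g(x)\le C\sigma$.
- If $x$ is outside and $|\theta_x(\beta)-\theta_x(\alpha)|\le\sqrt b$, then (2.13a) gives $|\theta_x(y)-\theta_x(\alpha)|\le\delta$. It also gives $|f(y)-f(\alpha)|\le\ell(y)+\ell(\alpha)\le2\delta$. Hence $2\tilde g(x)-\hat g(x)\le-\gamma/2+6\delta+\Lambda b\le0$.
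- Let $\mathcal X$ be the set of remaining outside actions. Since $y(x)\le e^sq(x)$ and $\frac12e^{-s}q(x)\le\beta(x)\le2e^sq(x)$, their contribution is at most $Ce^{3s}\sum_{x\in\mathcal X}q(x)$.

So we may take $\Xi=Ce^{3s}\big(1_D+\sum_{x\in\mathcal X}q(x)\big)$. For $x\in A_i$, the event $x\in\mathcal X$ is independent of $a_i$, and $Eq(x)=p(x)$. Also $m(p)\le20\mu e^d$. By (2.12d), $E\int_0^t\Xi$ is negligible. This proves (2.15).

Define

$$W=e^{C\int_0^t\sigma}\Big(2\int_0^tZ+\Big(\int_0^t\Xi\Big)^{1/2}\Big),\qquad\Omega=\{W<h_0\}.$$

Since $h(0)=0$, Gronwall's inequality and continuity give $h\le W$ throughout $[0,t]$ on $\Omega$. Moreover,

$$EW^2\le\Lambda b^2\omega^2,\qquad\Pr(\Omega^c)\le\Lambda b^2\omega^2.$$

Now combine (2.12) and (2.13), using $W\le1$ on $\Omega$. At each $s\le t$,

$$K(\alpha)=0\ \Longrightarrow\ E[1_\Omega K(y)^2]\le\Lambda b^2\|K\|_{4,\alpha}^2,\tag{2.16a}$$

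$$PK=0\ \Longrightarrow\ E[1_\Omega|K(y)-K(\beta)|]\le\Lambda b^2\omega\|K\|_{4,\alpha}.\tag{2.16b}$$

*Step 4: proof of (a).* Apply (2.16a) to $G-G(\alpha(t))$, and use $|\Delta|\le1$ on $\Omega^c$. This gives $E\Delta^2\le\Lambda b^2$ for every $p$ and $I$.

Reveal the $a_i$ one at a time. By (2.11), the Doob martingale of $\Delta$ has jumps at most $\Lambda b$. Its conditional variances are at most $\Lambda b^2$, by the bound just proved, applied at the state in which the revealed automata have already moved. Lemma 2.1 and $|E\Delta|\le\Lambda b$ give (a).

*Step 5: proof of (b).* Let $I$ contain all the automata. Put

$$K_*=G-PG\ \text{ at }\alpha(t),\qquad K_s=(F-f)V_s-P[(F-f)V_s]\ \text{ at }\alpha(s).$$

By (2.6), (2.9) and Lemma 2.3, $\|K_s\|_{4,\alpha(s)}\le\Lambda\sigma(s)$. By (2.10),

$$\frac d{ds}V_s(y(s))=K_s(y)-\big(F(y)-f(\alpha)\big)V_s(y).$$

Also $V_0(q)=bV_0(a)$ and $\Delta=V_t(y(t))+K_*(y(t))$. Therefore

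$$\Delta=bV_0(a)+K_*(\beta(t))+R,$$

where

$$R=K_*(y(t))-K_*(\beta(t))+\int_0^t\Big[K_s(y)-\big(F(y)-f(\alpha)\big)V_s(y)\Big]ds.$$

On $\Omega$, the integrand has $L^1$ norm at most $\Lambda b^2\sigma(s)$, by (2.12b), (2.16) and the Cauchy–Schwarz inequality. The first difference is covered by (2.16b). On $\Omega^c$, use $|R|\le1+b|V_0(a)|+|K_*(\beta(t))|$ and the Cauchy–Schwarz inequality. The result is $E|R|\le\Lambda b^2\omega$.

By (2.12b),

$$|E[F(a)K_*(\beta(t))]|=|E[(F(a)-F^*)K_*(\beta(t))]|\le\Lambda b^2\sigma(0).$$

The chain rule gives $E[F(a)V_0(a)]=\partial_tU_t(p)$. Hence

$$E[U_t(p(k+1))\mid p(k)=p]=U_t(p)+E[F(a)\Delta]=U_t(p)+b\,\partial_tU_t(p)+O(\Lambda b^2\omega).$$

Finally, with all terms evaluated at $\alpha(t)$,

$$\partial_t^2U_t(p)=\sum_iE_{\alpha_i}[g_i^2\,G_{\{i\}}]+\langle\nabla G,H_Fg\rangle+\langle g,H_Gg\rangle.$$

By (2.7), this is at most $C\sigma(t)$ in absolute value. Taylor's formula on $[t,t+b]$ completes the proof. ∎

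### Proof of Theorem 2.2

From now on $\alpha$ is again the solution from $p(0)$. Fix $k\le T/b$ and put $X_j=U_{(k-j)b}(p(j))$. Then $X_0=G(\alpha(kb))$ and $X_k=G(p(k))$.

By Lemma 2.4(b), each increment has conditional mean at most $\Lambda b^2$ in absolute value. Since $EG(a(k))=EG(p(k))$, summing and taking the supremum over tests proves (2.5a).

The centred increment is $D_j=r\Delta-E[r\Delta\mid\mathcal F_j]$, where $\Delta$ is formed at $p(j)$. Lemma 2.4(a) and the power series of the exponential give

$$E[e^{\lambda D_j}\mid\mathcal F_j]\le e^{\Lambda\lambda^2b^2}\qquad\text{for }|\lambda|\le1/(\Lambda b).\tag{2.17}$$

Only $\varepsilon\le1$ needs consideration. Chernoff's bound yields, after enlarging $\Lambda$,

$$\Pr\{|X_j-X_0|\ge\varepsilon\}\le2e^{-\varepsilon^2/(\Lambda b)}\qquad(j\le k).\tag{2.18}$$

This includes (2.5b).

By (2.8), the expected one-step change of $f$ is $\sum_{S\ne\emptyset}b^{|S|}\|F_S\|_{2,p}^2\ge0$. This monotonicity goes back to Narendra and Wheeler [12]. Together with (2.5a) at $k=\lfloor T/b\rfloor$, it proves the last assertion. ∎

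### Proof of Theorem 2.1

If there is no outside action, then $F$ is constant and (2.8) shows that the left side of (2.4) is zero. Otherwise $F^*\ge\gamma$. The limit $\alpha(\infty)$ exists by Lemma 2.2. Put

$$k_0=\lceil T/b\rceil,\qquad k_1=k_0+\Big\lceil\frac4{\gamma b}\log\frac1b\Big\rceil,\qquad d_j=b\max(k_0-j,0),\qquad z_j=\varphi_{d_j}(p(j)).$$

Thus $z_0=\alpha(k_0b)$, and $z_j=p(j)$ for $j\ge k_0$. By Lemma 2.2, $m(z_0)\le\mu$ and $\theta_x(z_0)\le F^*-\gamma+\delta$ for all outside $x$.

Write $m_j=m(p(j))$. Let $\nu$ be the first $j\ge k_0$ at which

$$Q_j:=m_j+\frac{\gamma b}2\sum_{k_0\le l<j}m_l>5\mu.$$

For $j\le\nu$ we then have

$$b\sum_{k_0\le l<j}m_l\le10\mu/\gamma.\tag{2.19}$$

*Step 1: outside actions that gain in value carry negligible probability.* Call an outside action $x$ *irregular at step $j$* if $\theta_x(z_j)>\theta_x(z_0)+3\delta$. Let $\xi_j$ be the total $p(j)$-probability of these actions.

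Fix an outside $x\in A_i$, and let $M_j=\sum_{l<j}D_l$ be the martingale part of $\theta_x(z_j)$. For $j\le\nu$ the accumulated drift is at most $\Lambda b+20\mu/\gamma\le2\delta$, by Lemmas 2.4(b) and 2.2(a) and by (2.19). Irregularity at such a step therefore requires $M_j>\delta$.

Take $\lambda=b^{-1/2}$. We have $p(j+1)(x)\le p(j)(x)+b\,1\{a_i(j)=x\}$. By (2.11), changing $a_i$ changes $\Delta$ by at most $\Lambda b$. Lemma 2.4(a) therefore gives $E[e^{\lambda D_j}\mid\mathcal F_j,\,a_i(j)=x]\le\Lambda$. Combining this with (2.17),

$$E\big[p(j+1)(x)\,e^{\lambda M_{j+1}}\mid\mathcal F_j\big]\le(1+\Lambda b)\,p(j)(x)\,e^{\lambda M_j}.$$

Iterate, apply Markov's inequality, and sum over $x$. Since $m(p(0))\le\mu e^T$,

$$E[\xi_j;\,j\le\nu]\le\Lambda e^{\Lambda jb}e^{-\delta/\sqrt b}.\tag{2.20}$$

This is negligible, uniformly for $j\le k_1$.

*Step 2: the outside probability decays.* For $k_0\le j<\nu$, every regular outside action has $g\le-\gamma/2$. Hence

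$$E[m_{j+1}-m_j\mid\mathcal F_j]\le-\tfrac12\gamma b\,m_j+2b\,\xi_j.\tag{2.21}$$

The number of outside actions in $a(j)$ has conditional variance at most $m_j$. So the increment of $m_j$ has conditional variance at most $b^2m_j$.

It follows that, up to time $\nu$, $Q_j$ is at most $m_{k_0}+2b\sum_{k_0\le l<j}\xi_l$ plus a martingale. By (2.19), this martingale has variance at most $10b\mu/\gamma$. By (2.18) for the test $\ell$, the probability that $m_{k_0}>3\mu$ is negligible. Kolmogorov's inequality and (2.20) now give

$$\Pr\{\nu\le k_1\}\le\Lambda b.\tag{2.22}$$

Iterating (2.21) gives

$$E[m_j;\,j<\nu]\le5\mu(1-\gamma b/2)^{j-k_0}+\Lambda b^2\qquad(k_0\le j\le k_1).\tag{2.23}$$

*Step 3: the bound for $k\le k_1$.* Suppose $j<\nu$ and $\ell(z_j)\le5\mu$. The second condition is automatic if $k_0\le j<\nu$. For $j<k_0$ it fails with negligible probability, by (2.18). We claim that, for $t\le t_*$,

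$$|\mathrm{Err}_t(p(j))|\le\Lambda b^2\omega_j+\Lambda e^{Ct_*}\xi_j,\tag{2.24}$$

where $\omega_j=1$ for $j<k_0$, and $\omega_j=m_j^{1/8}+b^{1/20}$ otherwise.

This is trivial unless $\xi_j$ is smaller than a constant depending on $\gamma$ and $T$. In that case, delete the irregular actions and renormalize, obtaining a state $p^\circ$. Then

$$\sum_i\|p_i^\circ-p_i(j)\|_{TV}=\xi_j,\qquad m(p^\circ)\le m_j.$$

By (2.11), applied to the tests $\theta_x$ and $\ell$, the state $\varphi_{d_j}(p^\circ)$ is settled. So Lemma 2.4(b) applies to $p^\circ$ in Regime II. One step from $p(j)$ and one step from $p^\circ$ can be coupled to use the same profile and reward, except with probability $\xi_j$. By (2.11), the two values of $\mathrm{Err}_t$ differ by at most $Ce^{Ct_*}\xi_j$. This proves (2.24).

Now telescope $U_{(k-j)b}(p(j))$ up to time $\min(k,\nu)$. Equations (2.20) and (2.22)–(2.24), with Jensen's inequality, give

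$$|EG(p(k))-G(\alpha(kb))|\le\Lambda b+\Lambda b^2\Big(k_0+\sum_{j=k_0}^{k_1}\big[(1-\gamma b/2)^{(j-k_0)/8}+b^{1/20}\big]\Big)\le\Lambda b.$$

The last inequality uses $b^{1/20}\log(1/b)\le C$.

*Step 4: the bound for $k>k_1$.* By Lemma 2.2, $m(\alpha(k_1b))\le b^2$. So $G(\alpha(s))$ changes by at most $4b^2/\gamma$ after time $k_1b$.

For the algorithm, condition on $\mathcal F_{k_1}$. Let $\zeta\ge k_1$ be the first step at which an outside action is chosen. A step with profile in $B$ is rewarded with probability $F^*$, and a reward then multiplies $m$ by $1-b$. Therefore

$$S:=\sum_{j\ge k_1}E[m_j;\,j\le\zeta\mid\mathcal F_{k_1}]\le\frac{m_{k_1}}{bF^*}\le\frac{m_{k_1}}{b\gamma}.$$

The conditional probability that $\zeta<\infty$ is at most $S$. By Lemma 2.2(a), the expected drift of $G(p(j))$ through step $\zeta$ is at most $2bS$ in absolute value. Thus

$$\big|E[G(p(k))\mid\mathcal F_{k_1}]-G(p(k_1))\big|\le3m_{k_1}/(b\gamma).$$

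By (2.23), $E[m_{k_1};\,k_1<\nu]\le\Lambda b^2$. Together with (2.22), this gives $|EG(p(k))-EG(p(k_1))|\le\Lambda b$ for every finite $k>k_1$. Bounded convergence gives the case $k=\infty$.

All constants are independent of the test $G$, so (2.4) follows. ∎

## 3. EXAMPLES

In the calculations below, the state of a two-action automaton is its probability of choosing action 1.

*A family with a fixed constant.* Let the first automaton have two actions and start at $1/2$. Let $F=1$ when it chooses 1. When it chooses 0, let $F$ be an arbitrary function of the other actions, with values in $[0,1-\gamma]$. Along the ODE, the odds of action 0 are at most $e^{-\gamma t}$. So (2.3) holds with $T=\gamma^{-1}\log(1/\mu)$. A single constant in (2.4) serves for any number of further automata, however they interact.

*The state does not follow the ODE.* Let $F\equiv1$, and start $n$ two-action automata at $1/2$. The ODE solution is constant, but $p(k)$ converges to a vertex. Even after one step, each coordinate equals $(1\pm b)/2$, so $\|p(1)-\alpha(b)\|_{TV}\to1$ as $n\to\infty$ for fixed $b$. The law of $a(k)$ in (2.4) therefore cannot be replaced by the random state $p(k)$.

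*The order $b$ is optimal.* Take one automaton with $F(a)=a$ and $p(0)=1/10$. The solution is eventually trapped with margin 1. Put $\psi(u)=u+bu(1-u)$. Jensen's inequality gives $Ep(k+1)\le\psi(Ep(k))$.

On $[0,1]$ we have $1/10\le\alpha\le1/4$, so $\ddot\alpha\ge0.045$. Hence $\alpha((k+1)b)\ge\psi(\alpha(kb))+b^2/50$ whenever $(k+1)b\le1$. Since $\psi'\ge1$ on $[0,1/2]$, induction gives

$$\alpha(kb)-Ep(k)\ge kb^2/50\qquad(kb\le1).$$

*A saddle.* Take two automata, both starting at $1/2$, with $F(a)=1\{a_1=a_2\}$. The ODE solution is constant, but $a_1(\infty)=a_2(\infty)$ almost surely. The distance at $k=\infty$ is at least $1/2$ for every $b$.

*A maximum with zero multipliers.* Take the same initial state, $F(a)=1-a_1a_2$ and $b\le1/2$. The ODE tends to the global maximum $(0,0)$. Put $w_k=p_1(k)-p_2(k)$. Then

$$E[w_{k+1}\mid\mathcal F_k]=\big(1+b\,p_1(k)p_2(k)\big)w_k,$$

so $|w_k|$ is a submartingale.

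For $k\le1/b$, both states lie in $[1/8,7/8]$, and each increment of $w_k$ has conditional variance at least $b^2/32$. At $k=\lfloor1/b\rfloor$ this gives $Ew_k^2\ge b/64$, while (2.5b) gives $Ew_k^4\le Cb^2$. By Hölder's inequality, $E|w_k|\ge\sqrt b/C$. Consequently

$$\Pr\{a_1(\infty)\ne a_2(\infty)\}\ge\sqrt b/C,$$

whereas $\alpha(\infty)$ gives this event probability zero. Thus (2.4) can fail even at a global maximum if the multipliers vanish.

## 4. CONCLUSIONS

When the ODE is attracted to a local maximum with positive multipliers, it gives the law of the network's classifier at every step and in the limit, with an error of the optimal order $b$. The maximum need not be isolated. Once the margin and the trapping time are fixed, the learning parameter need not be reduced as automata or actions are added.

Without a hypothesis on the limit, the size-free approximation holds on bounded time intervals, and the lower bound on expected accuracy holds at all later times. The examples show that the all-time estimate does not extend to saddles or to zero multipliers in general. The constants have not been optimized, and only a common, constant learning parameter has been treated.

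## 5. REFERENCES

1. S. Allmeier and N. Gast: Computing the bias of constant-step stochastic approximation with Markovian noise, arXiv:2405.14285, 2024.
2. G. Ben Arous, R. Gheissari and A. Jagannath: High-dimensional limit theorems for SGD: effective dynamics and critical scaling, arXiv:2206.04030, 2022.
3. M. Benaïm and J.W. Weibull: Deterministic approximation of stochastic evolution in games, Econometrica 71, 2003, pp. 873–903.
4. T. Börgers and R. Sarin: Learning through reinforcement and replicator dynamics, Journal of Economic Theory 77, 1997, pp. 1–14.
5. J. Bourgain: Walsh subspaces of $L^p$-product spaces, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1979–80.
6. A.M. Garsia: Martingale Inequalities, Benjamin, Reading, 1973.
7. N. Gast: Expected values estimated via mean-field approximation are 1/N-accurate, Proc. ACM Meas. Anal. Comput. Syst. 1, 2017.
8. W. Hoeffding: A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19, 1948, pp. 293–325.
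9. H.J. Kushner: Approximation and Weak Convergence Methods for Random Processes, MIT Press, Cambridge, 1984.
10. A. Livnat, C. Papadimitriou, A. Rubinstein, G. Valiant and A. Wan: Satisfiability and evolution, Proc. FOCS, 2014; arXiv:1312.1983.
11. K.S. Narendra and M.A.L. Thathachar: Learning Automata: An Introduction, Prentice Hall, Englewood Cliffs, 1989.
12. K.S. Narendra and R.M. Wheeler: An N-player sequential stochastic game with identical payoffs, IEEE Trans. Systems, Man and Cybernetics 13, 1983, pp. 1154–1158.
13. M.F. Norman: Markov Processes and Learning Models, Academic Press, New York, 1972.
14. H.P. Rosenthal: On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, Israel J. Math. 8, 1970, pp. 273–303.
15. M.A.L. Thathachar and V.V. Phansalkar: A feedforward network of learning automata for pattern classification, Department of Electrical Engineering, Indian Institute of Science, Bangalore.
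16. M.A.L. Thathachar and V.V. Phansalkar: Convergence of teams and hierarchies of learning automata in connectionist systems, IEEE Trans. Systems, Man and Cybernetics 25, 1995, pp. 1459–1469.
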